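# Prewhitened Independent Component Analysis from a Starting Value: A Sharp Computational Threshold Under Sparse Parity Hypotheses

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask when independent component analysis (ICA) with $m$ sources can be done in time polynomial in $m$. The data are prewhitened, and the sources share a standardized law that may depend on $m$. A starting value within $\epsilon$ of the unmixing matrix is given, where $m^{-O(1)}\le\epsilon\le1/4$. Add Gaussian noise of size $\epsilon$ to one source, and let $\delta(\epsilon)$ be the uniform distance of the resulting characteristic function from the Gaussian one. If $\delta(\epsilon)\ge m^{-O(1)}$ and fourth moments are polynomially bounded, a characteristic-function algorithm finds the unmixing matrix in polynomial time. Assuming that noisy sparse parities are hard to learn, we prove the converse, for $m$ a power of two, for source densities equal to the Gaussian density times $1+h$ with the Fourier $L^1$ norm of $h$ tending to zero. An analogous hypothesis for large alphabets allows any norm bounded by a constant below one. When $\delta(\epsilon)$ is smaller than every inverse polynomial, suitable random mixtures of these sources cannot be efficiently distinguished from Gaussian noise, even if polynomially many observations determine the unmixing matrix.**

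***Index Terms*—Characteristic function, computational complexity, independent component analysis, prewhitening, sparse parity with noise.**

## I. Introduction

In independent component analysis (ICA), one observes $n$ independent copies of

$$\mathbf X=A\mathbf S, \tag{1}$$

where $\mathbf S\in\mathbb R^m$ has independent components, and estimates $W=A^{-1}$. Up to order and scale, $W$ is identifiable when at most one source is Gaussian [6]. Prewhitening reduces the problem to orthogonal $A$, and we assume this throughout. We also assume that the sources have a common density $f=f_m$ with mean 0, variance 1, and characteristic function (cf.) $c$.

Cumulant methods such as JADE [4] need more than identifiability. The characteristic-function method of Eriksson and Koivunen [8] does not, as Chen and Bickel [5] proved. Chen and Bickel also showed that it tolerates small additive noise, and they gave a fast prewhitened implementation. That implementation is a local search, which must be restarted from several initial points. This leaves two questions. How good must a starting value be? And how much of the information in the cf. can any fast algorithm use?

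Both answers turn out to be governed by additive noise, although model (1) contains none. Define

$$\Delta(t)=|c(t)-e^{-t^2/2}|,\qquad \delta(\epsilon)=\sup_t e^{-\epsilon^2t^2/2}\Delta(t). \tag{2}$$

Thus $\delta(\epsilon)$ measures the non-Gaussianity left in a source after independent $\mathcal N(0,\epsilon^2)$ noise is added. For the class of sources and the hardness hypotheses of Section II, we show that a starting error $\epsilon$ can be removed in polynomial time *if and only if* $\delta(\epsilon)$ is at least inverse polynomial in $m$. In particular, only frequencies $|t|=O(\sqrt{\log m}/\epsilon)$ are computationally usable. With unlimited computation, all frequencies up to $m^{O(1)}$ are usable and no starting value is needed.

Polynomial-time ICA algorithms are known when a cumulant of bounded order is not too small [10], [12], and for certain heavy-tailed sources [1]. For sources with nonzero kurtosis, Auddy and Yuan [2] found a polynomial gap: order $m$ observations suffice, while low-degree algorithms need about $m^2$.

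Superpolynomial lower bounds are known for finding a single non-Gaussian direction. They hold for statistical queries [7] and under lattice assumptions [3], [13]. The argument of [3] extends to several directions, but it retains a large Gaussian subspace, so the resulting ICA model is not identifiable. The obstacle is that directions are hidden one at a time, whereas the last direction of an orthonormal basis is determined by the others. We avoid this by constructing a law that treats two different unmixing matrices symmetrically and that looks like an ICA law to anyone who knows only one of them.

Some ingredients have precedents. Passing to an indistinguishable law under which a secret becomes ambiguous is the lossy-mode idea of cryptography [16]. Sparse parities were embedded in Gaussian space in [15]. Sparse secrets were used in [13] to reach nearly $\sqrt{\log m}$ frequencies for one hidden direction.

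Section II states the threshold theorem and gives an example. Section III presents the algorithm, and Section IV proves the lower bound. Section V concludes, and three technical lemmas are proved in the Appendix.

We write $A^j$ for the $j$th column of $A$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1$ the total variation norm of a measure. The standard normal density is $\phi$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The dimension $m$ runs through an infinite set of powers of two; Section III does not need this restriction. A quantity is *negligible* if it is $O(m^{-C})$ for every $C$. A procedure is *efficient* if it is computed by randomized circuits of size polynomial in $m$. It therefore reads polynomially many observations, each to polynomially many bits.

## II. A Threshold for Prewhitened ICA

### A. Sources and Computational Hypotheses

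For $0<a<1$, let $\mathcal F(a)$ be the set of densities

$$f(s)=\phi(s)\{1+h(s)\},\qquad h(s)=a\,E\cos(\omega s+\varphi), \tag{3}$$

where $(\omega,\varphi)$ has an arbitrary law on $[0,2^m]\times\mathbb T$. Equivalently, $h$ is the Fourier transform of a measure on $[-2^m,2^m]$ of total variation at most $a$. The cap $2^m$ serves only to bound numerical precision. The classes increase with $a$, because mass with a uniform phase contributes nothing to $h$.

The *noisy sparse parity problem* has an alphabet size $q$, a noise level $\eta\in(0,1)$, a weight $d$, and $N$ variables. The secret is a uniformly random $d$-subset $T$ of $\{1,\dots,N\}$. An example consists of a uniform $\xi\in\mathbb Z_q^N$ and a label. The label equals $\sum_{u\in T}\xi_u$ with probability $1-\eta$, and is otherwise uniform and independent of $\xi$.

Let $\mathsf e(q,\eta,d)$ be the supremum of the numbers $C$ such that, for all large $N$, no randomized circuit of size $N^C$ recovers $T$ from independent examples with probability at least $2/3$. We use two hypotheses.

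**(P1)** For some $\eta$, $\mathsf e(2,\eta,d)\to\infty$ as $d\to\infty$.

**(P2)** For every $\eta$, there are alphabet sizes $q_d\ge d$ such that $\mathsf e(q_d,\eta,d)\to\infty$.

Both are unproved. Hypothesis (P1) is a weak form, stated for circuits, of the standard conjecture that sparse parities require time $N^{\Omega(d)}$ [9], [15]. The best known exponent is about $0.8d$ [17]. Hypothesis (P2) is its less studied analog for larger alphabets. Our lower bounds assume the following.

**Condition (A):** $f_m\in\mathcal F(a_m)$, and either (P1) holds and $a_m\to0$, or (P2) holds and $\sup_m a_m<1$.

Call an example *null* if its label is uniform and independent of $\xi$. The *advantage* of a test between two hypotheses is the absolute difference of its acceptance probabilities. We recall why testing parity examples against null examples is as hard as recovering $T$. Suppose that a test has advantage $\beta$. Permuting the variables at random gives it this advantage for every $T$. Redrawing $\xi_u$ in all examples makes them null if $u\in T$, and leaves their law unchanged otherwise. Hence $O(N\beta^{-2}\log N)$ runs of the test recover $T$.

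### B. Main Result

We say that the model is *refinable from radius* $\epsilon=\epsilon_m$ if some efficient procedure has the following property for all large $m$. For every orthogonal $A$ and every given $W_0$ with $\|W_0-W\|\le\epsilon$, it returns $\hat W$ satisfying $\|\hat W-W\|\le\epsilon/3$ with probability at least $2/3$.

*Theorem 1:* Assume Condition (A) and $m^{-O(1)}\le\epsilon\le1/4$. The following are equivalent.

i) The model is refinable from radius $\epsilon$.

ii) There is a constant $C$ such that $\delta(\epsilon)\ge m^{-C}$ for all large $m$.

The proof is completed in Section IV-D. Both directions hold in stronger forms. Under ii), the error can be reduced to any inverse polynomial, without Condition (A) and without knowing $f$ (Theorem 2). If $\delta(\epsilon)$ is negligible, there are instances on which efficient procedures cannot even detect non-Gaussianity (Theorem 3).

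### C. An Example

For $2\le\omega\le m$, consider

$$f(s)=\phi(s)\{1+\alpha\sin\omega s-\alpha\omega e^{(1-\omega^2)/2}\sin s\}.$$

Take $\alpha=1/\log\log m$ under (P1), or $\alpha=1/4$ under (P2). For large $m$, this is a standardized density in $\mathcal F(2\alpha)$, and

$$c(t)=e^{-t^2/2}\{1+i\alpha e^{-\omega^2/2}(\sinh\omega t-\omega\sinh t)\}.$$

We have $\Delta(\omega)\ge\alpha/3$ and $\Delta(t)\le\alpha e^{-(|t|-\omega)^2/2}$. Hence

$$\tfrac13\alpha e^{-\omega^2\epsilon^2/2}\le\delta(\epsilon)\le\alpha e^{-\omega^2\epsilon^2/4}.$$

Theorem 2(i), with $\epsilon=1/m$, shows that polynomially many observations always suffice. By Theorem 1, however, the model is refinable from radius $\epsilon$ exactly when $\epsilon=O(\sqrt{\log m}/\omega)$.

For this family, the threshold is also exact without a starting value. If $\omega=O(\sqrt{\log m})$, the third cumulant $\kappa_3=-\alpha(\omega^3-\omega)e^{-\omega^2/2}$ has inverse polynomial size. One can then recover $A$ by diagonalizing the sample version of $E[(\mathbf g^T\mathbf X)\mathbf X\mathbf X^T]=\kappa_3A\,\mathrm{diag}(A^T\mathbf g)A^T$ for a random Gaussian $\mathbf g$. If $\omega/\sqrt{\log m}\to\infty$, the Corollary in Section IV-D rules out every efficient method.

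## III. An Algorithm Based on the Characteristic Function

### A. Contrast Function and Algorithm

Fix $C\ge1$ and put

$$\Gamma=\sqrt{2(C+1)\log m},\quad R=\Gamma/\epsilon,\quad \Lambda_0=m^{-C}R^{-5/2},\quad t_0=(\Lambda_0m^{-C})^2.$$

Let $c_{\mathbf X}$ be the cf. of $\mathbf X$. For a unit vector $\mathbf w$, define

$$\Lambda(\mathbf w)=\max_{t_0\le t\le R}t^{-5/2}\,|c_{\mathbf X}(t\mathbf w)-e^{-t^2/2}|.$$

This is a truncated Fourier metric of the kind used in [11]. Let $\hat\Lambda$ be obtained by using the empirical cf. and restricting $t$ to a grid. Without a starting value, we use

$$\hat W=\operatorname{argmax}_{O\text{ orthogonal}}\ \min_j\hat\Lambda(j\text{th row of }O). \tag{4}$$

With a starting value, the search in (4) can be replaced by a short list. Define

$$V(\mathbf t)=\nabla c_{\mathbf X}+\mathbf t\,c_{\mathbf X},\qquad H(\mathbf t)=c_{\mathbf X}\nabla^2c_{\mathbf X}-\nabla c_{\mathbf X}\nabla c_{\mathbf X}^T+c_{\mathbf X}^2I,$$

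and let $\hat V,\hat H$ be their empirical versions. The vector $V$ is essentially the FastICA update [14] with nonlinearity $e^{ix}$. The matrix $H$ comes from the Hessian of $\log c_{\mathbf X}$, used in [18] and [12]. For each row $\mathbf w$ of $W_0$, the algorithm has two steps.

1. For each $s$ in a grid of $[0,2R]$, list the leading unit eigenvectors, with both signs, of $\mathrm{Re}(\hat H\hat H^*)$ and $\mathrm{Re}(\hat V\hat V^*)$ at $\mathbf t=s\mathbf w$.
2. Among the listed vectors within $1/2$ of $\mathbf w$, return one that maximizes $\hat\Lambda$.

### B. Sample Size and Running Time

*Theorem 2:* Suppose that $ES_1^4\le m^C$, $m^{-C}\le\epsilon\le1/4$, and $\delta(\epsilon)\ge m^{-C}$. The sample size and grid sizes can be chosen polynomial in $m$, with exponents depending only on $C$, so that the following hold with probability at least $1-1/m$ for large $m$.

i) The rows of (4) are within $m^{-C}$ of those of $W$, up to order and sign.

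ii) If $\|W_0-W\|\le\epsilon$, the algorithm runs in polynomial time and returns every row of $W$ to within $m^{-C}$.

*Proof of i):* Frequencies $|t|>R$ contribute at most $2m^{-C-1}$ to the supremum in (2). Since $\Delta$ is even, $\Delta(t)\ge m^{-C}$ for some $t\in(0,R]$. Therefore

$$\Lambda_*:=\max_{0<t\le R}t^{-5/2}\Delta(t)\ge\Lambda_0.$$

Taylor's formula gives $\Delta(t)\le m^C|t|^3$, so the maximum is attained in $[t_0,R]$. Thus $\Lambda(A^j)=\Lambda_*$ for every $j$.

For a unit vector $\mathbf w$, put $\mathbf v=A^T\mathbf w$. Comparing the two products factor by factor gives $|c_{\mathbf X}(t\mathbf w)-e^{-t^2/2}|\le\sum_j\Delta(tv_j)$. Hence

$$\Lambda(\mathbf w)\le\Lambda_*\sum_j|v_j|^{5/2}\le\Lambda_*\max_j|v_j|^{1/2}. \tag{5}$$

The function $c_{\mathbf X}$ is 1-Lipschitz. By Markov's inequality, the empirical cf. is $m^2$-Lipschitz with probability at least $1-m^{-3/2}$. A net of inverse polynomial mesh in the ball of radius $R$ has $e^{O(m\log m)}$ points. Hoeffding's inequality on this net shows that a polynomial sample size and grid give

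$$\sup_{\mathbf w}|\hat\Lambda(\mathbf w)-\Lambda(\mathbf w)|\le\sigma:=\Lambda_0m^{-2C}/12$$

with probability at least $1-1/(2m)$. On this event, (5) shows that $\hat\Lambda(\mathbf w)\ge\Lambda_*-2\sigma$ forces $\max_j|v_j|\ge1-6\sigma/\Lambda_0$. That is,

$$\hat\Lambda(\mathbf w)\ge\Lambda_*-2\sigma\quad\Longrightarrow\quad\min_{j,\pm}\|\mathbf w\pm A^j\|\le m^{-C}. \tag{6}$$

Every row of (4) satisfies the left side of (6). By orthogonality, different rows are close to different columns of $A$.

*Proof of ii):* Consider the first row $\mathbf w$ of $W_0$. Write $A^T\mathbf w=v_1(1,\mathbf z)$, where $v_1\ge3/4$ and $\|\mathbf z\|\le4\epsilon/3\le1/3$. We show that the list contains a vector within any prescribed inverse polynomial distance of $A^1$.

Put $\zeta(t)=c'(t)+tc(t)$. Since $(e^{t^2/2}c)'=e^{t^2/2}\zeta$, we have $\Delta(t)\le t\max_{[0,t]}|\zeta|$. So some $x_0\in(0,R]$ satisfies $|\zeta(x_0)|\ge\zeta_0:=m^{-C}/R$.

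Put $\chi=(\log c)''+1$. The bounds $|c-1|\le t^2/2$, $|c'|\le|t|$, and $|c''+1|\le m^C|t|$ give $|\chi(t)|\le3m^C|t|$ for $|t|\le1/2$.

Let $\tau$ be a small inverse polynomial, to be chosen below. Let $x_1$ be the supremum of the $x\le2\Gamma$ such that $c\ne0$ and $|\chi(t)|\le\tau|t|^{1/2}$ on $[-x,x]$. Then $x_1\ge(\tau m^{-C}/3)^2$. Integrating once and twice gives

$$|\zeta(t)/c(t)|\le\tau|t|^{3/2},\qquad |c(t)|\ge e^{-t^2}\qquad(|t|\le x_1). \tag{7}$$

*Case $x_1<2\Gamma$.* By (7) and continuity, $|\chi(x_1)|=\tau\sqrt{x_1}$. At $\mathbf t=x_1\mathbf w/v_1$,

$$H=c_{\mathbf X}^2\,A\,\mathrm{diag}\{\chi(x_1),\chi(x_1z_2),\dots,\chi(x_1z_m)\}A^T,\qquad |c_{\mathbf X}|\ge e^{-5\Gamma^2}.$$

Hence $HH^*$ is real, its leading eigenvector is $A^1$, and its leading eigenvalue gap is at least $\frac23\tau^2x_1e^{-20\Gamma^2}$.

*Case $x_1=2\Gamma$.* Now $\|x_0\mathbf z\|\le2\Gamma$, so (7) applies to every $x_0z_j$. At $\mathbf t=x_0\mathbf w/v_1$,

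$$V=\Big\{\prod_{j\ge2}c(x_0z_j)\Big\}\Big\{\zeta(x_0)A^1+c(x_0)\sum_{j\ge2}\frac{\zeta(x_0z_j)}{c(x_0z_j)}A^j\Big\}.$$

The product has modulus at least $e^{-4\Gamma^2}$, and the sum has norm at most $\tau(2\Gamma)^{3/2}$. For small $\tau$, the leading eigenvector of $\mathrm{Re}(VV^*)$ is therefore within $O(\tau\Gamma^{3/2}/\zeta_0)$ of $\pm A^1$, with gap at least $\frac12\zeta_0^2e^{-8\Gamma^2}$. Choose $\tau$ to make this distance as small as required.

In both cases the gap is inverse polynomial, and $\mathbf t=s\mathbf w$ with $s\le2R$. By the moment bound, $c_{\mathbf X}$ and its first two derivatives have polynomial bounds and Lipschitz constants, and their empirical versions have variances $m^{O(1)}/n$. Take a fine polynomial grid, and then a large polynomial $n$. Chebyshev's inequality and the Davis–Kahan theorem give the claim for all rows, with probability at least $1-1/(2m)$.

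Since $\Lambda$ is $t_0^{-3/2}$-Lipschitz, the list thus contains a vector within $1/2$ of $\mathbf w$ with $\hat\Lambda\ge\Lambda_*-2\sigma$. By (6), the output is within $m^{-C}$ of a signed column of $A$. The output is also within $3/4$ of $A^1$, so that column is $A^1$. ∎

## IV. Computational Limits of Prewhitened ICA

### A. Mixtures That Look Gaussian

*Theorem 3:* Assume Condition (A) and $m^{-O(1)}\le\epsilon\le1/4$, and suppose that $\delta(\epsilon)$ is negligible. There is a random orthogonal matrix $A$, with $\|A-I\|\le\epsilon$ and $o(\log m)$ nonzero entries per row, that has the following property. When $A$ is drawn once and kept hidden, every efficient test has negligible advantage between samples of $A\mathbf S$ and samples of $\mathcal N(0,I)$.

We first construct $A$. Choose $G=G_m\to\infty$ such that $G\le\log m$ and $\delta(\epsilon)\le m^{-G^2}$. Put $\gamma=G\sqrt{\log m}/\epsilon$. Then

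$$\Delta(t)\le m^{-G^2/2}\qquad(|t|\le\gamma). \tag{8}$$

Let $r$ be the largest power of two not exceeding $\log m/\sqrt{\log G}$. Then $r\to\infty$, while $K^r=m^{o(1)}$ for every constant $K>0$.

Fix a skew-symmetric orthogonal $r\times r$ matrix $J$. With $O$ Haar distributed on the orthogonal group, define

$$U=(\cos\epsilon)I+(\sin\epsilon)OJO^T. \tag{9}$$

The matrix $U$ is orthogonal, $\|U-I\|\le\epsilon$, and $EU=(\cos\epsilon)I$.

Cut a uniformly random ordering of $\{1,\dots,m\}$ into ordered blocks $B_1,\dots,B_{m/r}$ of length $r$. Take independent copies $U_u$ of $U$, and define $A$ by $(A\mathbf s)_{B_u}=U_u\mathbf s_{B_u}$.

Suppose now that a test $\mathcal D$ of size at most $m^C$, using $n\le m^C$ observations, has advantage at least $2m^{-C}$ for infinitely many $m$. We restrict attention to these $m$ and derive a contradiction.

Fix a power of two $k\ge2$ and parity parameters $q,\eta$, with weight $d=k-1$. Put

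$$\lambda=(1-\eta)\left\{\frac{\sin(\pi/q)}{\pi/q}\right\}^k.$$

We can choose these constants so that $\mathsf e(q,\eta,k-1)$ is as large as we please and, for large $m$, $f\in\mathcal F(a)$ for a constant $a<\lambda$. Under (P1), take $q=2$ and use $a_m\to0$. Under (P2), take $\eta<1-\sup a_m$ and $q=q_{k-1}$, and note that $\lambda\to1-\eta$ as $k\to\infty$.

By (8) and Lemma 1 of the Appendix, a negligible change in total variation lets us assume that

$$f=\phi\,(1+h)/Z,\qquad h(s)=aE\cos(\omega s+\varphi),\qquad \omega\ge\gamma/4, \tag{10}$$

where $Z-1$ is negligible. The test keeps an advantage $\beta\ge m^{-C}$. Expanding the product,

$$L(\mathbf s):=\prod_{l=1}^r\frac{f(s_l)}{\phi(s_l)}=Z^{-r}+\int e^{i\mathbf x^T\mathbf s}\,\nu(d\mathbf x), \tag{11}$$

where $\nu$ is carried by $\{\|\mathbf x\|\ge\gamma/4\}$ and $Z^{-r}+\|\nu\|_1\le3^r$. The law $P_A$ of $\mathbf X$ has density $\prod_uL(U_u^T\mathbf x_{B_u})$ with respect to $\mathcal N(0,I)$.

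Split every list of length $r$ into $k$ consecutive *cells* of length $r/k$, and write $\mathbf y_{[j]}$ for the $j$th cell of $\mathbf y$. By Lemma 2, for all $j$, all $\mathbf z$, and all $\|\mathbf x\|\ge\gamma/4$,

$$E\exp\{-\tfrac12\|(U\mathbf x)_{[j]}-\mathbf z\|^2\}\le\kappa:=(8/G)^{r/k-1}. \tag{12}$$

The number $\kappa$ is negligible, because $r\log G/\log m\to\infty$.

### B. A Law with Two Unmixing Matrices

Let $\mathcal I$ be a set of block indices, divided into classes $\mathcal I_1,\dots,\mathcal I_k$. The first class is a singleton $\{u_1\}$, and the others have size $\lceil\sqrt m\rceil$. Identify $\mathcal I\setminus\mathcal I_1$ with the $N=(k-1)\lceil\sqrt m\rceil$ variables of a parity problem. Call the secret $T$ *balanced* if $T=\{u_2,\dots,u_k\}$ with $u_j\in\mathcal I_j$. This has probability at least $e^{-k}$.

For balanced $T$, arrange the cells of $B_{u_1},\dots,B_{u_k}$ as the rows of a $k\times k$ array. Let $B'_1,\dots,B'_k$ be its columns. Thus the $j$th cell of $B'_g$ is the $g$th cell of $B_{u_j}$. Take further independent copies $U'_1,\dots,U'_k$ of $U$, and define the probability law

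$$Q_T(d\mathbf x)\ \propto\ P_A(d\mathbf x)\prod_{g=1}^kL\big((U'_g)^T\mathbf x_{B'_g}\big). \tag{13}$$

The rows and the columns of the array enter $Q_T$ symmetrically. The next result shows that $Q_T$ can be sampled without knowing $T$.

*Proposition:* There is a procedure that is given the $B_u$, $U_u$, and $U'_g$, but not $T$, and turns $kr$ examples into one vector of $\mathbb R^m$. For large $m$, it uses $m^{O(1)}$ operations, with an absolute exponent. Let $\hat Q$ be the law of its output, conditional on the given objects and on $T$.

i) For null examples, $E\|\hat Q-P_A\|_1$ is negligible.

ii) For parity examples, $E\|\hat Q-Q_T\|_1$ is negligible, uniformly over balanced $T$.

*Proof:* Put $\rho=(a/\lambda)^{1/k}<1$ and $M=(1+\rho)/(1-\rho)$. The Poisson kernel $\mathcal K(x)=\sum_{p\in\mathbb Z}\rho^{|p|}e^{ipx}$ takes values in $[1/M,M]$.

For each $g\le k$ and $l\le r$, draw an independent pair $(\omega_{gl},\varphi_{gl})$ from the law in (10). Use Lemma 3 to turn one example into a vector $\vartheta^{gl}\in\mathbb T^{\mathcal I}$. This vector is uniform in the null case. For balanced $T$, its density with respect to the uniform law is

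$$1+\lambda\cos\Big(\sum_j\vartheta^{gl}_{u_j}+\varphi_{gl}\Big).$$

Let $P_u$ be the marginal of $P_A$ on $B_u$, and let $\mathbf b_{gl}$ be the $l$th column of $U'_g$. For $u\in\mathcal I_j$, define

$$w_u(\mathbf y)=\prod_{g,l}\mathcal K\big(\omega_{gl}(\mathbf b_{gl})_{[j]}^T\,\mathbf y_{[g]}-\vartheta_u^{gl}\big),\qquad z_u=\int w_u\,dP_u.$$

Draw the blocks independently, from $w_u\,dP_u/z_u$ if $u\in\mathcal I$ and from $P_u$ otherwise. Rejection sampling accepts with probability at least $M^{-2kr}=m^{-o(1)}$, so stopping after $m$ trials per block causes a negligible error.

First omit the divisors $z_u$. For balanced $T$ and any real numbers $x_u$,

$$E_\vartheta\prod_{u\in\mathcal I}\mathcal K(x_u-\vartheta^{gl}_u)=1+\lambda\rho^k\cos\Big(\sum_jx_{u_j}+\varphi_{gl}\Big).$$

Averaging over the $\vartheta^{gl}$ therefore gives the measure

$$P_A(d\mathbf x)\prod_{g,l}\{1+a\cos(\omega_{gl}\mathbf b_{gl}^T\mathbf x_{B'_g}+\varphi_{gl})\}. \tag{14}$$

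Averaging (14) over frequencies and phases gives a multiple of $Q_T$. In the null case, the same calculation gives $P_A$.

It remains to control the divisors. Expanding the kernels shows that, for every value of the $\vartheta^{gl}$,

$$|z_u-1|\le\Xi_u:=\sum_{\mathbf p\in\mathbb Z^{kr}\setminus\{0\}}\rho^{\sum|p_{gl}|}\,|c_u(\mathbf v(\mathbf p))|.$$

Here $c_u$ is the cf. of $P_u$, and the $g$th cell of $\mathbf v(\mathbf p)$ is $(U'_g\mathbf x_g)_{[j]}$, with $\mathbf x_g=(p_{gl}\omega_{gl})_{l\le r}$.

By (11), $c_u(\mathbf v)$ is a superposition of functions $e^{-\|\mathbf v-\mathbf z\|^2/2}$ with total absolute weight at most $3^r$. The weights and centers do not depend on the $U'_g$. If $\mathbf p\ne0$, then $\|\mathbf x_g\|\ge\gamma/4$ for some $g$. Applying (12) to that cell gives $E|c_u(\mathbf v(\mathbf p))|\le3^r\kappa$. Hence $\Xi=\sum_{u\in\mathcal I}\Xi_u$ satisfies

$$E\,\Xi\le mM^{kr}3^r\kappa,$$

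which is negligible.

Condition on the frequencies and phases. The distance between the output law and (14), or $P_A$ in the null case, is at most $\sup_\vartheta|\prod_uz_u-1|\le e^\Xi-1$. It is also at most $1+2^{kr}$, since (14) has mass at most $2^{kr}$. So it is at most $2^{kr+1}\Xi$, which has negligible expectation. Averaging over frequencies and phases cannot increase the distance, and normalizing the averaged measure at most doubles it. ∎

### C. Proof of Theorem 3

*Step 1: Reduction to one block.* Order the $nm/r$ pairs (observation, block) lexicographically, and choose a uniformly random pair $(n_0,u_1)$. Draw the sources of all earlier pairs from $f$ and those of all later pairs from $\phi$, and mix every observation by $A$. By telescoping, changing the sources of the chosen pair from $\phi$ to $f$ changes the acceptance probability of $\mathcal D$ by $\beta r/(nm)$. We may take the sign to be positive.

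Put $c_0=(1-a)/2$. By (10), $f^{\otimes r}\ge c_0^r\phi^{\otimes r}$. So in observation $n_0$, each block before $u_1$ can be generated by first *marking* it with probability $c_0^r$. A marked block receives Gaussian sources, and an unmarked block receives sources from the residual law. Mark all blocks after $u_1$ as well. The marks are independent of the $B_u$ and $U_u$.

The expected number of marks is at least $m^{1-o(1)}$. By the Chernoff bound, there are at least $N$ of them except with negligible probability, and we condition on this event. Let $\mathcal I$ consist of $u_1$ and the first $N$ marked blocks, divided into classes in order. Put $\Omega=\bigcup_{u\in\mathcal I}B_u$.

Fix all these choices, together with the entries of observation $n_0$ outside $\Omega$. For a law $Q$ on $\mathbb R^m$ and $\mathbf y\in\mathbb R^\Omega$, let $t_Q(\mathbf y)$ be the probability that $\mathcal D$ accepts when:

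- the first $n_0-1$ observations are drawn independently from $Q$;
- observation $n_0$ equals $\mathbf y$ on $\Omega$ and has the fixed entries elsewhere;
- the remaining observations are standard Gaussian.

Use the inner product and norm of $L^2(\mathcal N(0,I))$ on $\mathbb R^\Omega$. With $\psi(\mathbf y)=L(U_{u_1}^T\mathbf y_{B_{u_1}})-1$, we have shown that

$$E\langle t_{P_A},\psi\rangle\ge\beta r/(nm)-\text{negligible}. \tag{15}$$

*Step 2: Symmetry.* Fix a balanced $T$, and put $\psi'(\mathbf y)=L((U'_1)^T\mathbf y_{B'_1})-1$. Consider the map that, for every $g\le k$, replaces $B_{u_g}$ by $B'_g$ and exchanges $U_{u_g}$ with $U'_g$.

Given $n_0$, the marks, $\mathcal I$, and $T$, this map permutes fixed positions of a uniform ordering and exchanges independent, identically distributed matrices. It therefore preserves their joint law. It leaves $\Omega$ and the entries outside $\Omega$ unchanged. Because it transposes the array of cells, it also leaves $Q_T$ unchanged and exchanges $\psi$ with $\psi'$. Consequently,

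$$E\langle t_{Q_T},\psi-\psi'\rangle=0. \tag{16}$$

The function $t_{P_A}$, on the other hand, does not depend on $U'_1$. With $U,\tilde U$ independent copies of (9), equations (11) and (12) give

$$\|E_{U'_1}\psi'+1-Z^{-r}\|^2\le\iint Ee^{-\|U\mathbf x-\tilde U\tilde{\mathbf x}\|^2/2}\,|\nu|(d\mathbf x)\,|\nu|(d\tilde{\mathbf x})\le9^r\kappa.$$

Thus $E\langle t_{P_A},\psi'\rangle$ is negligible. Combining this with (15) and (16), we obtain, for large $m$,

$$E\langle t_{P_A}-t_{Q_T},\psi-\psi'\rangle\ge\beta/(nm).$$

Since $|\psi-\psi'|\le3^r$, the Cauchy–Schwarz inequality yields

$$E\|t_{P_A}-t_{Q_T}\|^2\ge9^{-r}\beta^2/(nm)^2\ge m^{-4C-3}. \tag{17}$$

*Step 3: A test for parities.* Given examples, draw the objects of Step 1, the matrices $U'_g$, and a standard Gaussian $\mathbf y\in\mathbb R^\Omega$. Keeping these fixed, run $\mathcal D$ four times independently, as in the definition of $t_Q(\mathbf y)$. In runs 1 and 2, obtain the first $n_0-1$ observations from the Proposition, using fresh examples. In runs 3 and 4, draw them from $P_A$.

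Let $D_1,\dots,D_4\in\{0,1\}$ be the outcomes, and accept with probability $\frac12+\frac12(D_1-D_3)(D_2-D_4)$. For null examples, and for each fixed secret, the overall acceptance probability is

$$\tfrac12+\tfrac12E\|t_{\hat Q}-t_{P_A}\|^2. \tag{18}$$

For any two laws, $|t_Q-t_{Q'}|\le n\|Q-Q'\|_1$. By the Proposition, (18) therefore exceeds $1/2$ only negligibly for null examples. For balanced $T$, the Proposition and (17) show that it exceeds $1/2$ by at least $m^{-4C-3}/3$. For unbalanced $T$, it is still at least $1/2$. The advantage is thus at least $m^{-4C-4}$ for large $m$.

We have described the test with real numbers. It uses arithmetic, cosines with frequencies at most $2^m$, and comparisons with independent uniform variables. Each coordinate passed to $\mathcal D$ has a density bounded by $m$. Computing with $m^{O(C+1)}$ bits therefore reproduces the exact run except with negligible probability. All random inputs other than the examples, including the proposals for rejection sampling, are independent of the examples. By averaging, they can be fixed in the circuit, so no sampler for $f$ is needed.

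Since $N\ge\sqrt m$, the remark at the end of Section II-A gives circuits of size $N^{O(C+1)}$ that recover $T$ for infinitely many $N$. The constant in the exponent is absolute. This contradicts our freedom to make $\mathsf e(q,\eta,k-1)$ arbitrarily large. ∎

### D. Consequences for Estimation

*Corollary:* Assume the conditions of Theorem 3.

i) For the matrix $A$ constructed above, every efficient estimator $\hat W$ with bounded entries satisfies

$$E\|E[\hat W\mid A]-W\|_F^2\ge m\sin^2\epsilon-\text{negligible}.$$

Here $m\sin^2\epsilon$ is the squared error of the constant guess $(\cos\epsilon)I$.

ii) Let $A$ be Haar distributed, and let $\hat{\mathbf w}$ be an efficiently computed unit vector. For every fixed $b>0$, the probability that $\max_j|\hat{\mathbf w}^TA^j|\ge m^{-1/2+b}$ is negligible.

*Proof:* Multiplying all observations by one independent Haar matrix shows that the indistinguishability in Theorem 3 also holds for Haar $A$.

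Under either law of $A$, let $F$ be an efficient statistic with $|F|\le1$, and let $E_0F$ be its mean for Gaussian data. Compute $F_1,F_2$ from two halves of the data, and $F_3,F_4$ from independently generated Gaussian samples. Accept with probability $\frac12+\frac18(F_1-F_3)(F_2-F_4)$. This test has advantage

$$\tfrac18E\,(E[F\mid A]-E_0F)^2, \tag{19}$$

so (19) is negligible. This holds uniformly over polynomially many statistics of a common polynomial size, since a circuit may select the worst one.

For i), apply (19) to the entries of $\hat W$. Then $E[\hat W\mid A]$ is negligibly close in $L^2$ to a constant matrix. Every constant matrix has mean squared error at least $E\|W-EW\|_F^2=m\sin^2\epsilon$.

For ii), fix an integer $p$ and apply (19) to the entries of $\hat{\mathbf w}^{\otimes2p}$. Up to a negligible error, $E\sum_j(\hat{\mathbf w}^TA^j)^{2p}$ then has the value it would have if $\hat{\mathbf w}$ were independent of $A$. That value is at most $m(2p/m)^p$. Markov's inequality bounds the probability in question by $O(m^{1-2pb})$, and $p$ is arbitrary. ∎

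*Proof of Theorem 1:* Every $f\in\mathcal F(a)$ has fourth moment at most 6. So ii) implies i), by Theorem 2 with $C$ enlarged as necessary.

If ii) fails, then $\delta(\epsilon)$ is negligible along an infinite subsequence of dimensions. Suppose that i) holds. Along that subsequence, run the refining procedure with $W_0=I$ and the matrix $A$ of Theorem 3. Project each output row onto the ball of radius $\epsilon$ about the corresponding row of $I$, which cannot increase its error.

Each row now has error at most $2\epsilon$, and at most $\epsilon/3$ with probability at least $2/3$. Its bias given $A$ is therefore at most $8\epsilon/9$. Since $\sin\epsilon\ge0.98\epsilon$ and $\epsilon\ge m^{-O(1)}$, this contradicts part i) of the Corollary. ∎

## V. Conclusion

For prewhitened ICA with identically distributed sources satisfying Condition (A), we have determined which starting errors can be removed in polynomial time. An error $\epsilon$ can be removed exactly when an inverse polynomial amount of non-Gaussianity survives additive Gaussian noise of size $\epsilon$. Within this class, a characteristic-function algorithm runs in polynomial time whenever any algorithm does. The other half of the theorem shows that the consistency under identifiability established in [5] cannot, under (P1), be extended to a polynomial-time guarantee for all models that are learnable from polynomially many observations.

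Three limits of the result should be noted. The lower bound is conditional, and it is proved only for the classes $\mathcal F(a)$. It concerns source laws that change with $m$, since a fixed non-Gaussian law always satisfies condition ii) of Theorem 1. Finally, without a starting value, we have shown that $\delta(1/4)\ge m^{-O(1)}$ is necessary under Condition (A), but we have shown sufficiency only for the family of Section II-C.

## Appendix

The notation is that of Section IV.

*Lemma 1:* If $f\in\mathcal F(a)$ satisfies (8), then $f$ is negligibly close in total variation to a density of the form (10), with $\omega\le2^m$ and $Z-1$ negligible.

*Proof:* Write $h(s)=\int e^{i\omega s}\mu(d\omega)$, where $\mu$ is the complex measure on $\mathbb R$ given by (3), so that $\|\mu\|_1\le1$. The function

$$F(t)=\int e^{-(\omega-t)^2/2}\mu(d\omega)=c(-t)-e^{-t^2/2}$$

is bounded in modulus by 1 everywhere, and by $m^{-G^2/2}$ on $[-\gamma,\gamma]$.

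Let $\phi_2$ be the $\mathcal N(0,2)$ density, and put

$$p(\omega)=\int_{-\gamma/2}^{\gamma/2}\phi_2(\omega-t)\,dt,\qquad h_0(s)=\int e^{i\omega s}p(\omega)\,\mu(d\omega).$$

Completing the square gives

$$\phi_2(\omega-t)e^{i\omega s}=e^{its-s^2}\int\phi(\omega-t')\,\phi(t'-t-2is)\,dt'.$$

Since $|\phi(x-2is)|=e^{2s^2}\phi(x)$,

$$|h_0(s)|\le e^{s^2}\int_{-\gamma/2}^{\gamma/2}\!\int|F(t')|\,\phi(t'-t)\,dt'\,dt\le\sigma e^{s^2},$$

where $\sigma=\gamma(m^{-G^2/2}+e^{-\gamma^2/8})$ is negligible. We also have $|h_0|\le1$. Hence $|h_0(s)|\le\sigma^{1/4}e^{s^2/4}$, and $\int|h_0|\phi\le\sqrt2\,\sigma^{1/4}$.

Now $h-h_0=aE[\{1-p(\omega)\}\cos(\omega s+\varphi)]$, and $1-p(\omega)\le e^{-\gamma^2/64}$ for $0\le\omega\le\gamma/4$. Keep the pair $(\omega,\varphi)$ with probability $\{1-p(\omega)\}1\{\omega\ge\gamma/4\}$, and otherwise replace it by the frequency $\gamma$ with a uniform phase. The resulting function $\tilde h$ has the form required in (10), and $\int|h-\tilde h|\phi$ is negligible. So is $Z-1$, where $Z=\int(1+\tilde h)\phi$. ∎

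*Lemma 2:* Inequality (12) holds for large $m$.

*Proof:* By (9), $U\mathbf x=(\cos\epsilon)\mathbf x+s\mathbf v$, where $s=\|\mathbf x\|\sin\epsilon$ and $\mathbf v$ is uniform on the unit sphere of $\mathbf x^\perp$. The coordinate subspace of the $j$th cell contains a subspace of $\mathbf x^\perp$ of dimension $b=r/k-1$. The projection of $\mathbf v$ on this subspace has density

$$\frac{\Gamma((r-1)/2)}{\pi^{b/2}\,\Gamma((r-1-b)/2)}\,(1-\|\mathbf y\|^2)_+^{(r-b-3)/2}\le\Big(\frac r{2\pi}\Big)^{b/2},$$

where $\Gamma(\cdot)$ is the gamma function. Projecting can only decrease the norm in (12). Integrating the Gaussian function against the density bound shows that the expectation is at most $(\sqrt r/s)^b$. Finally, $s\ge\gamma\epsilon/8=G\sqrt{\log m}/8$ and $r\le\log m$. ∎

*Lemma 3:* Given $\varphi\in\mathbb T$, one example can be converted, without knowledge of $T$, into a vector $\vartheta\in\mathbb T^{\mathcal I}$ with the following law. For a null example, $\vartheta$ is uniform. For a parity example with balanced $T$, it has density $1+\lambda\cos(\sum_j\vartheta_{u_j}+\varphi)$ with respect to the uniform law.

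*Proof:* Let $\xi_{u_1}$ be minus the label. Draw $t_u$ independently and uniformly from $[-\pi/q,\pi/q]$. Independently, draw $(\alpha_1,\dots,\alpha_k)\in\mathbb T^k$ with density $1+\cos(\sum_j\alpha_j+\varphi)$ with respect to the uniform law. Put

$$\vartheta_u=2\pi\xi_u/q+t_u+\alpha_j\qquad(u\in\mathcal I_j).$$

In the null case, the variables $2\pi\xi_u/q+t_u$ are independent and uniform, so $\vartheta$ is uniform.

In the balanced case, consider $E\exp(i\sum_up_u\vartheta_u)$ for $\mathbf p\in\mathbb Z^{\mathcal I}$. For $u\notin\{u_1,\dots,u_k\}$, the variable $2\pi\xi_u/q+t_u$ is uniform and independent of all the others. So the coefficient vanishes unless $p_u=0$ for all such $u$. The law of the $\alpha_j$ then forces $p_{u_1}=\dots=p_{u_k}\in\{0,1,-1\}$. For the common value $\pm1$, the coefficient is

$$(1-\eta)\left\{\frac{\sin(\pi/q)}{\pi/q}\right\}^k\frac{e^{\mp i\varphi}}2=\frac\lambda2e^{\mp i\varphi}.$$

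These are the Fourier coefficients of the stated density. ∎
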